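\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\def\rep#1{(\ref{#1})}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}

\title{Speed Limits for Accelerating Tuners \\ with Rotating Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the accelerating tuner of Pait and Atkinson can converge, with scalar gains that obey their stability condition, when the regressor rotates uniformly. With two parameters its best exponential rate is exactly $1.404\ldots$ times that of the gradient tuner. The stability condition says that certain real poles and zeros interlace. For interlacing tuners that set the $N$th derivative of the estimates the best factor is $\frac2\pi\log N+C+o(1)$, and we identify $C$. With three or more parameters, each persistently exciting, uniformly rotating regressor imposes a limit that no interlacing tuner of any order can exceed.
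\end{abstract}

\section{Speed of Adjustment}

A constant vector $p\in\mathbb{R}^n$ is to be recovered from noiseless measurements $y=x^\top p$, where the regressor $x(t)$ is known. Under the gradient tuner with scalar gain $m$, the error $q=\hat p-p$ of the estimate obeys
\[
\dot q=-m\,xx^\top q .
\]
Take the sinusoidal data $x=(\cos\omega t,\sin\omega t)^\top$. In a frame that turns with $x$ the equation has constant coefficients and characteristic polynomial $s^2+ms+\omega^2$. The exponential rate of convergence rises to $\omega$ at $m=2\omega$ and then falls, so more gain cannot buy more speed.

Pait and Atkinson \cite{pait} act on the second derivative instead. With scalar gains their tuner is
\begin{equation}\label{eq:pa}
\ddot q=-m_1\bigl(xx^\top q+2(m_2I+m_1m_3\,xx^\top)\dot q\bigr),\qquad m_1,m_2,m_3>0,\quad 4m_1^2m_2m_3>1 ,
\end{equation}
and it is stable for every regressor. They tried it on sinusoids without optimizing the gains. Does it break the gradient tuner's speed limit, and what would each further derivative add?

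In \S\ref{sec:order} we extend \rep{eq:pa} to the \textsl{interlacing\/} tuners of order $N$, which keep its stability properties. Let $\Lambda_N\omega$ be the supremum of their rates on the sinusoidal data above, so that $\Lambda_1=1$. In \S\ref{sec:two}--\S\ref{sec:limit} we prove
\begin{gather}
\Lambda_2=\varphi^{-1}+\varphi^{-1/2}=1.404\ldots,\qquad \varphi=\tfrac12(1+\sqrt5), \label{eq:A}\\
\tfrac2\pi\log N<\Lambda_N\le\tfrac2\pi\log 9N\qquad\text{for all }N, \label{eq:B}\\
\Lambda_N=\frac2\pi\Bigl(\log\frac{4N}{\sqrt\pi}-E_1\Bigr)+o(1)\qquad\text{as }N\to\infty . \label{eq:C}
\end{gather}
Here $E_1$ is the lowest Neumann eigenvalue of $-d^2/dr^2+\log r$ on $(0,\infty)$. Thus any speed can be had, but a tenfold improvement on the gradient tuner takes an order above $700{,}000$. The other eigenvalues of the same operator turn out to dictate the leading poles of every fast interlacing tuner. In \S\ref{sec:three} we show that even this slow growth is special to $n=2$: for a persistently exciting, uniformly rotating regressor with $n\ge3$, the rate is bounded independently of $N$. Earlier work is discussed in the concluding remarks.

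\section{Tuners of Arbitrary Order}\label{sec:order}

With $\partial=d/dt$, tuner \rep{eq:pa} has the form
\begin{equation}\label{eq:tuner}
\boxed{a(\partial)\,q=-xx^\top\, b(\partial)\,q,}
\end{equation}
where $a(s)=s(s+2m_1m_2)$ and $b(s)=m_1(1+2m_1m_3s)$. The inequality $4m_1^2m_2m_3>1$ says precisely that the zero of $b$ lies between those of $a$. We therefore call \rep{eq:tuner} an interlacing tuner of order $N$ if
\[
a(s)=\prod_{j=1}^N(s-u_j),\quad 0=u_1>\dots>u_N,\qquad
\frac{b(s)}{a(s)}=\sum_{j=1}^N\frac{k_j}{s-u_j},\quad k_j>0 .
\]
Orders one and two give exactly the gradient tuners and the tuners \rep{eq:pa}. From now on ``tuner'' means ``interlacing tuner.'' It can be built from $nN$ integrators, since $a(\partial)q=a(\partial)\hat p$ and the modified error $\varepsilon=x^\top b(\partial)q$ equals $x^\top b(\partial)\hat p-b(0)y$.

Put $a_j=a/(s-u_j)$ and $v_j=a_j(\partial)q$. Then
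\[
\dot v_j=u_jv_j-x\varepsilon,\qquad \varepsilon=x^\top\sum_j k_jv_j ,
\]
and $V=\frac12\sum k_j|v_j|^2$ has derivative $\sum k_ju_j|v_j|^2-\varepsilon^2\le0$. The $a_j$ span the polynomials of degree below $N$, and $a_2,\dots,a_N$ span those among them that vanish at $0$. Hence, for any regressor and without normalization,
\[
q,\dots,q^{(N-1)}\in\mathcal L^\infty;\qquad \dot q,\dots,q^{(N-1)}\in\mathcal L^2;\qquad \varepsilon\in\mathcal L^2 .
\]

\paragraph{Rotation Assumption:} $x(t)=e^{\Omega t}x_0$, where $\Omega$ is real and skew-symmetric, $(\Omega,x_0)$ is controllable, and $|x_0|=1$.

\medskip
For such signals controllability is the same as persistency of excitation, and another amplitude could be absorbed in $b$. The eigenvalues $i\omega_l$ of $\Omega$ are simple; order them so that $\omega_1<\dots<\omega_n$. Let $\alpha_l>0$ be the squared length of the projection of $x_0$ on the $l$th eigenspace. Then $\sum\alpha_l=1$, $\omega_1=-\omega_n$, and $\alpha_1=\alpha_n$.

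The vectors $w_j=e^{-\Omega t}v_j$ obey the time-invariant equations $\dot w_j=(u_jI-\Omega)w_j-x_0\varepsilon$, $\varepsilon=x_0^\top\sum k_jw_j$. The feedback has rank one, so the characteristic polynomial is
\begin{equation}\label{eq:chi}
\chi(s)=H(s)\prod_{l=1}^n a(s+i\omega_l),\qquad H(s)=\sum_{l=1}^n\alpha_lF(s+i\omega_l),\qquad F=1+\frac ba .
\end{equation}
The $nN$ poles of $H$ are distinct, so $\chi$ and $H$ have the same zeros. These lie in $\Re s<0$, because $\Re F\ge1$ elsewhere. Define the \textsl{rate\/} of the tuner by
\[
\lambda=-\max\{\Re z:\chi(z)=0\}>0 .
\]
This is the true decay exponent of $q$ for almost every $q(0)$, even if the derivatives of $q$ start at zero. Indeed $\varepsilon$ then has Laplace transform $b(0)\,x_0^\top(sI+\Omega)^{-1}q(0)/H(s)$, which generically has a pole at each zero of $H$. If the exponential polynomial $q$ had a larger decay exponent, so would $\varepsilon$.

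In the next three sections $n=2$ and time is scaled to make $\omega=1$, so that $2H(s)=F(s+i)+F(s-i)$.

\section{The Best Accelerating Gains}\label{sec:two}

Let $N=2$ and consider a tuner with $\lambda\ge7/5$. Write
\[
a(s-\lambda)=(s-\lambda)(s-\mu)=s^2-\sigma s+c,\qquad (a+b)(s-\lambda)=s^2+rs+d,
\]
with $\mu<\lambda$. Interlacing gives $r+\sigma=k_1+k_2>0$ and $\mu^2+r\mu+d=k_2u_2<0$. The quartic $\chi(s-\lambda)$ has no zeros in $\Re s>0$, so its coefficients are nonnegative. By \rep{eq:chi} those of $s^3,s^2,s,1$ are
\[
e_3=r-\sigma,\quad e_2=2-r\sigma+c+d,\quad e_1=r(1+c)-\sigma(1+d),\quad e_0=(1-c)(1-d)-r\sigma .
\]

We first exclude $\sigma\le0$. In that case $r>0$ and $w=-\mu\ge\lambda$. From $e_1\ge0$ we get $(w-\lambda)(1+d)\ge r(\lambda w-1)>r\lambda(w-\lambda)$, hence $w>\lambda$ and $d+1>r\lambda$. From $e_0\ge0$ we get $d-1\le r(w-\lambda)/(1+\lambda w)<r/\lambda$. Therefore $r(\lambda-1/\lambda)<2$, and $r<4$. But $rw>w^2+d>w^2+r\lambda-1$ gives
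\[
r>\frac{w^2-1}{w-\lambda}\ge2\lambda+2\sqrt{\lambda^2-1}>4 .
\]

So $r\ge\sigma>0$. Eliminating $d$ between $e_1\ge0$ and $e_2\ge0$ yields $(1+c)(r+\sigma)\ge r\sigma^2$. Hence $1+c\ge\sigma^2/2$, that is, $\lambda^2+\mu^2\le2$. In particular $c<1$, and eliminating $d$ between $e_0\ge0$ and $e_2\ge0$ yields
\[
\sigma^2\le r\sigma\le\frac{(1-c)(3+c)}{2-c}=6-(2-c)-\frac5{2-c}\le6-2\sqrt5=\frac4{\varphi^2}.
\]
Since $t+\sqrt{1-t^2}$ increases on $[0,1/\varphi]$,
\[
\boxed{\lambda\le\sigma/2+\sqrt{1-\sigma^2/4}\le\varphi^{-1}+\varphi^{-1/2}.}
\]
Equality forces $r=\sigma=\sqrt5-1$ and $c=d=2-\sqrt5$. Conversely these values make $e_0=\dots=e_3=0$, so that $\chi=(s+\lambda)^4$. They correspond to
\[
m_1=4\lambda/\varphi,\qquad m_1m_2=\varphi^{-1/2},\qquad m_1m_3=1/(2\lambda),
\]
for which $4m_1^2m_2m_3=1.119\ldots>1$. This proves \rep{eq:A} and shows that the optimal gains are unique.

\section{Phase Analysis}\label{sec:phase}

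For general $N$ we compare arguments instead of coefficients. Call $F=1+\sum k_j/(s-u_j)$ \textsl{admissible\/} if the $k_j$ are positive and $u_1>\dots>u_N$ are real. Translating $s$ so that $u_1=0$ turns it into a tuner. By \rep{eq:chi},
\begin{equation}\label{eq:shift}
\begin{split}
2\chi(s+i)&=a(s)\,a(s+2i)\bigl(F(s)+F(s+2i)\bigr),\\
2\chi(u_j+i)&=k_j\,a'(u_j)\,a(u_j+2i)\ne0 .
\end{split}
\end{equation}
Away from its poles, $F(s)+F(s+2i)$ has negative imaginary part in $\Im s\ge0$. As $\chi$ is real, all its zeros therefore lie in the strip $|\Im z|<1$. For real $u$ other than the poles set
\[
\nu(u)=\#\{j:u_j>u\},\qquad \eta(u)=-\frac1\pi\arg\bigl(F(u)+F(u+2i)\bigr)\in(0,1).
\]
Let $P_h(u)=h/(\pi(u^2+h^2))$ be the Poisson kernel, with Fourier transform $e^{-h|\xi|}$. Take arguments in the first line of \rep{eq:shift}, continuously in the upper half-plane and starting from zero at $+\infty$. On the real axis this gives
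\begin{equation}\label{eq:arg}
\nu+P_2*\nu-\eta=\sum_zP_{1-\Im z}*1_{(-\infty,\Re z)} ,
\end{equation}
where $z$ runs over the $2N$ zeros of $\chi$, with multiplicity.

To solve for $\nu$, introduce $\kappa(u)=1/(4\cosh\frac{\pi u}2)$ and $J=P_1*\kappa$. Their transforms are $1/(2\cosh\xi)$ and $1/(e^{2|\xi|}+1)$. So $J$ is positive and even, $\int J=\frac12$, and the map $f\mapsto f-J*f$ inverts $f\mapsto f+P_2*f$ on $\mathcal L^\infty$. For $|h|<1$ it sends $\frac12(P_{1-h}+P_{1+h})$ to $\Re\kappa(\cdot+ih)$, whose transform is $\cosh(h\xi)/(2\cosh\xi)$. Apply it to \rep{eq:arg}, pair conjugate zeros, and use $\int_u^\infty\kappa=\frac1\pi\arctan e^{-\pi u/2}$. The outcome is
\begin{equation}\label{eq:phase}
\boxed{\nu=D+\eta-J*\eta,}
\end{equation}
where
\[
D(u)=\frac1\pi\sum_z\Re\arctan e^{\pi(z-u)/2}.
\]
For a tuner $F(u)\to+\infty$ as $u\downarrow0$, so $\eta(u)\to0$, and \rep{eq:phase} gives
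\begin{equation}\label{eq:edge}
D(0)=(J*\eta)(0)<\tfrac12 .
\end{equation}

\paragraph{Upper Bound:} For $|\zeta|<1$,
\begin{equation}\label{eq:arctan}
\Re\arctan\zeta=\frac12\arctan\frac{2\Re\zeta}{1-|\zeta|^2}\le\arctan|\zeta|\le|\zeta| .
\end{equation}
Thus a tuner of rate $\lambda$ has $D(u)\le\beta e^{-\pi u/2}$ for $u>-\lambda$, where
\[
\beta=\frac{2N}\pi\,e^{-\pi\lambda/2}.
\]
For $u<0$ we have $\nu\ge1$, hence $\eta\ge1-D$ by \rep{eq:phase}. If $\lambda\ge1$, then \rep{eq:edge} implies
\[
\beta\ge\int_0^1J(u)\bigl(1-\beta e^{\pi u/2}\bigr)\,du>0.097-0.27\beta .
\]
The numbers come from $J(0)-u^2/(8\pi)\le J(u)\le J(0)=(\log2)/(2\pi)$, which follows from $J(u)=\frac1\pi\int_0^\infty\cos(u\xi)\,(e^{2\xi}+1)^{-1}d\xi$. So $\beta>0.076>2/(9\pi)$, that is,
\begin{equation}\label{eq:upper}
\lambda<\tfrac2\pi\log9N .
\end{equation}
When $\lambda<1$ this inequality is trivial.

\medskip
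To construct fast tuners we need the fact that $D$ alone determines $\nu$. We state it in a form that allows infinitely many poles.

\paragraph{Uniqueness Lemma:} \textsl{For any function $D$ on $\mathbb R$, up to null sets there is at most one integer-valued $\nu$ that satisfies \rep{eq:phase} with some measurable $\eta:\mathbb R\to[0,1]$.}

\medskip
To prove it let $\delta=\nu-\tilde\nu$ and $\theta=\eta-\tilde\eta$ be the differences of two solutions. Then $\delta=\theta-J*\theta$ is an integer of modulus at most $\frac32$, so $|\delta|\le1$. Also $\delta+P_2*\delta=\theta$, whence
\[
\delta\cdot(P_2*\delta)=\delta\theta-\delta^2\le0 .
\]
For real $g\in\mathcal L^2$ it follows that
\begin{align*}
\|P_1*(g\delta)\|_2^2
&=\int g^2\,\delta\,(P_2*\delta)-\frac12\iint\bigl(g(u)-g(v)\bigr)^2\delta(u)\delta(v)P_2(u-v)\,du\,dv\\
&\le\frac12\iint\bigl(g(u)-g(v)\bigr)^2P_2(u-v)\,du\,dv
=\frac1{2\pi}\int\bigl(1-e^{-2|\xi|}\bigr)|\hat g|^2\,d\xi .
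\end{align*}
Choose $g(u)=(\log L)^{-1}\int_{1/L^2}^{1/L}\cos(u\xi)\,d\xi/\xi$. The right-hand side is then at most $2\pi/\log L$. Moreover $|g|\le1$, and $g\to1$ pointwise as $L\to\infty$. Dominated convergence and Fatou's lemma give $P_1*\delta=0$. The harmonic extension of $\delta$ thus vanishes at heights $h\ge1$, hence everywhere, and $\delta=0$.

\paragraph{Pole Assignment:} \textsl{Every real monic polynomial of degree $2N$ with all zeros in $|\Im z|<1$ is the $\chi$ of exactly one admissible $F$ of order $N$.}

\medskip
Such polynomials form an open set $\mathcal P\subset\mathbb R^{2N}$, which is connected because zeros can be shrunk to the origin. The map $(u_j,k_j)_j\mapsto\chi$ goes continuously from a nonempty open subset of $\mathbb R^{2N}$ into $\mathcal P$. It is injective, since $\chi$ determines $D$, then the $u_j$ by the lemma, then the $k_j$ by \rep{eq:shift}. By invariance of domain its image is open.

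It remains to see that the image is closed in $\mathcal P$. Let a sequence of $\chi$'s in the image converge in $\mathcal P$. Since $u_1-\max\Re z$ is the rate of the translated tuner, \rep{eq:upper} keeps $u_1$ bounded. The coefficient of $s^{2N-1}$ in \rep{eq:chi} gives
\[
2\sum_j(u_1-u_j)+\sum_jk_j=\sum_z(u_1-z),
\]
so all $u_j$ and $k_j$ are bounded and converge along a subsequence. If $k_j\to0$ or $u_j-u_{j+1}\to0$, then $\chi(u_j+i)\to0$ by \rep{eq:shift}, and the limit polynomial has a zero outside the open strip. Hence the limit $F$ is admissible, as required.

\medskip
In words, the shape of the closed-loop spectrum is free within the strip, and the shape determines the horizontal position. Assigning $s^{2N}$ and translating, we obtain a unique \textsl{critically damped\/} tuner of order $N$, with $\chi=(s+\lambda_N)^{2N}$. For it \rep{eq:edge} reads $e^{-\pi\lambda_N/2}<\tan\frac\pi{4N}\le\frac1N$. Together with \rep{eq:upper} this proves \rep{eq:B}.

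\section{The High-Order Limit}\label{sec:limit}

Consider any sequence of tuners with $\lambda\to\infty$, and put
\[
\gamma=\frac1\pi\sum_z\Re e^{\pi z/2}\le\beta .
\]
Every term is positive, because $|\Im z|<1$. By \rep{eq:arctan}, $\Re\arctan\zeta=(1+O(|\zeta|^2))\Re\zeta$. Therefore, however large the orders are,
\[
D(u)=(1+o(1))\,\gamma\,e^{-\pi u/2}\quad\text{for each fixed }u .
\]
By \rep{eq:edge} $\gamma$ is bounded, and then by \rep{eq:phase} the monotone functions $\nu$ are locally bounded. Along a subsequence $\gamma\to\gamma_*$, $\nu\to\nu_*$ pointwise, and $\eta\to\eta_*$ weak-$*$ in $\mathcal L^\infty$. Almost everywhere,
\begin{equation}\label{eq:limit}
\nu_*=\gamma_*e^{-\pi u/2}+\eta_*-J*\eta_* ,
\end{equation}
where $0\le\eta_*\le1$ and $\nu_*$ is integer-valued, zero for $u>0$, and positive for $u<0$.

If $\gamma_*$ were zero, the Uniqueness Lemma would give $\nu_*=0$; so $\gamma_*>0$. Changing $\gamma_*$ in \rep{eq:limit} amounts to translating $u$. By the lemma, any two such limits $\nu_*$ are therefore translates of each other, and since both have their last jump at $0$ the translation is trivial. We conclude that \textsl{$\gamma_*$ and $\nu_*$ are the same for every sequence of tuners whose rates tend to infinity.}

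Thus $\liminf\beta\ge\gamma_*$ along every such sequence, while $\beta=\gamma\to\gamma_*$ for the critically damped tuners. Consequently
\begin{equation}\label{eq:gamma}
\Lambda_N=\lambda_N+o(1)=\frac2\pi\log\frac{2N}{\pi\gamma_*}+o(1).
\end{equation}
To evaluate $\gamma_*$ and $\nu_*$ it is enough to exhibit one explicit sequence with $\lambda\to\infty$.

\paragraph{An Explicit Sequence:} Consider
\begin{equation}\label{eq:ode}
-\psi''+(\log r)\psi=E\psi,\qquad r>0 .
\end{equation}
The potential is integrable at $0$ and tends to $+\infty$. So the Neumann problem has simple eigenvalues $E_1<E_2<\cdots$, tending to infinity, with normalized real eigenfunctions $\psi_j$, and $\psi_j(0)\ne0$. For other complex $E$ let $\psi(r,E)$ be the square-integrable solution with $\psi'(0,E)=-1$. Its value at the origin is that of the Green's function, so it has the eigenfunction expansion
\[
W(E)=\psi(0,E)=\sum_j\frac{\psi_j(0)^2}{E_j-E}.
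\]
We claim that \textsl{$W(E+\frac{i\pi}2)+W(E-\frac{i\pi}2)$ has no zeros.}

By Volterra iteration $\psi$ extends analytically to $|\arg r|<\pi$, with $\psi$ and $\psi'$ continuous at $0$. For large $r$ we use the Liouville--Green theorem \cite[Ch.~6, Thm.~11.1]{olver}. If $Q$ is holomorphic and zero-free in a simply connected domain, it provides a solution $Q^{-1/4}e^{-\int Q^{1/2}}(1+\epsilon)$ of $\psi''=Q\psi$ with
\[
|\epsilon|,\ |Q^{-1/2}\epsilon'|\le\exp\Bigl(\int\bigl|Q^{-1/4}(Q^{-1/4})''\bigr|\,|dr|\Bigr)-1 .
\]
The integral is over any path from $r$ to $+\infty$, ending on the real axis, along which $\Re\int Q^{1/2}$ increases. Take $Q=\log r-E$ and $|r|$ large with $\Re r\ge0$. Go from $r$ to the positive axis at an angle of $\pi/4$ and continue along the axis. This path qualifies, since $\arg Q\to0$, and the integral is $O(1/|r|)$. The solution is square-integrable at $+\infty$, so it is a multiple of $\psi$. Therefore $\psi'/\psi\sim-\sqrt{\log|r|}$ as $r\to\infty$ in $\Re r\ge0$.

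The two terms in the claim have no common pole, so we may assume both are finite. The functions $f_\pm(t)=\psi(\pm it,E\pm\frac{i\pi}2)$ solve the same equation $f''=(E-\log t)f$. They are independent, because $f_\pm'/f_\pm\sim\mp i\sqrt{\log t}$. Their Wronskian at $t=0$ is $i\bigl(W(E+\frac{i\pi}2)+W(E-\frac{i\pi}2)\bigr)$, and the claim follows.

Now take the tuners with
\[
u_j=-\tfrac2\pi(E_j-E_1),\qquad k_j=\tfrac2\pi N\psi_j(0)^2,\qquad j=1,\dots,N .
\]
On each compact set $F(s)/N-W(E_1-\pi s/2)$ is eventually analytic and tends uniformly to zero. By the claim, the zeros of $H$ leave every compact set. They stay in the half-strip $\Re z<0$, $|\Im z|<1$, so $\lambda\to\infty$. It follows that $\nu_*(u)=\#\{j:E_j<E_1-\pi u/2\}$. Hence along \textsl{every\/} sequence of tuners with $\lambda\to\infty$, for each fixed $j$,
\[
\boxed{u_j\to-\tfrac2\pi(E_j-E_1).}
\]

Finally, Weyl's law gives
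\[
\#\{j:E_j<E\}\sim\frac{e^E}\pi\int_0^1\sqrt{-\log t}\,dt=\frac{e^E}{2\sqrt\pi}.
\]
To check it, put $r=e^Et$ in \rep{eq:ode} and count the zeros of a solution. There is at most one in $t>1$, Sturm comparison applies on $[t_0,1]$, and Lyapunov's inequality allows at most $1+\frac12e^E(t_0\int_0^{t_0}|\log t|\,dt)^{1/2}$ in $(0,t_0)$; then let $t_0\to0$. Comparison with \rep{eq:limit} as $u\to-\infty$ shows that $\gamma_*=e^{E_1}/(2\sqrt\pi)$, and \rep{eq:gamma} becomes \rep{eq:C}.

\section{Three or More Parameters}\label{sec:three}

Fix a regressor that satisfies the Rotation Assumption with $n\ge3$, and scale time so that $\omega_2-\omega_1=2$. For $l\ge2$ put $h_l=\omega_l-\omega_1\ge2$ and $\rho_l=\alpha_l/\alpha_1$. Then
\[
\frac{H(s-i\omega_1)}{\alpha_1}=F(s)+U(s),\qquad U(s)=\sum_{l\ge2}\rho_lF(s+ih_l).
\]
Since $\rho_n=1$, the sum $\rho=\sum_{l\ge2}\rho_l$ exceeds $1$. For $n=2$ it would equal $1$, and this is what separates the two cases.

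We shall multiply admissible functions by positive constants so that $|F(i)|=1$, still writing $k_j$ for the residues. Then $\sum k_j/(1+u_j^2)=|\Im F(i)|\le1$ and
\[
F(s)=\Re F(i)+\sum_j\frac{k_j}{1+u_j^2}\Bigl(\frac{1+s^2}{s-u_j}-s\Bigr),
\]
so that
\begin{equation}\label{eq:normal}
|F(s)|\le1+|s|+\frac{1+|s|^2}{\min_j|s-u_j|}.
\end{equation}

\paragraph{Residue Lemma:} \textsl{There is $c_0>0$, depending only on the regressor, such that if $F$ is admissible of any order and $F+U$ has no zeros in $|s-u_j|<1$, then $k_j\ge c_0|F(u_j+i)|$.}

\medskip
Suppose not. After translating and scaling we have a sequence with $|F(i)|=1$, a pole at $0$ with residue $k\to0$, and $F+U$ zero-free in the unit disc. By \rep{eq:normal} we may assume that $F\to f$ locally uniformly off the real axis. Then $U\to U_f=\sum\rho_lf(\cdot+ih_l)$ in $\Im s>-2$.

The function $f+U_f$ does not vanish identically in $-2<\Im s<0$. Otherwise $f$ on $\Im s<0$ and $-U_f$ on $\Im s>-2$ would join to form an entire function with nonnegative imaginary part. This would be a constant $\tau$ with $|\tau|=1$, and $\tau=-\rho\bar\tau$ contradicts $\rho>1$. Fix $s_0$ with $|s_0|<\frac14$, $\Im s_0<0$, and $(f+U_f)(s_0)\ne0$.

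Let $U^*(s)=\overline{U(\bar s)}$ and $B=(F+U)/(F+U^*)$. In the unit disc the poles cancel and $B$ is analytic and zero-free, so $\log|B|$ is harmonic. It is also odd under conjugation. In the lower half-disc $\Im F\ge0$, so $|F+U^*|\ge\Im U^*$. There also $|U-U^*|\le6\Im U^*$, because for real $u$ and $h\ge2$
\[
\Bigl|\frac1{s-u+ih}-\frac1{s-u-ih}\Bigr|\le\frac{6h}{|s-u-ih|^2}\le6\Im\frac1{s-u-ih}.
\]
Hence $\log|B|\le\log7$ in the lower half-disc, while $\log|B(s_0)|$ is bounded below along the sequence.

By oddness, Poisson's formula on $|\xi|=\frac12$ expresses $\log|B(s)|$ as an integral over the lower semicircle, with a kernel comparable to $\Im s\,\Im\xi$ when $|s|\le\frac14$. At $s=s_0$ the two bounds just obtained show that the integral of $|\Im\xi\,\log|B(\xi)||$ stays bounded. So $B$ is uniformly bounded in $|s|\le\frac14$, and $B'(0)$ is bounded. But $B-1=(U-U^*)/(F+U^*)$, so
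\[
|B'(0)|=\frac{2|\Im U(0)|}k\ge\frac{2\rho_2|\Im F(2i)|}k\ge\rho_2 .
\]
Since $k\to0$, the first inequality forces $\Im f(2i)=0$. Thus $f$ is one of the constants $\pm1$, and $B\to1$ off the real axis. Vitali's theorem then gives $B'(0)\to0$, against the second inequality. The lemma is proved.

\medskip
Now suppose that some sequence of tuners has $\lambda\to\infty$, and normalize $|F(i)|=1$. The lemma applies to every pole $u_j\ge1-\lambda$, and gives
\[
k_1\ge c_0,\qquad k_j\ge c_0\sum_{j'}\frac{k_{j'}}{1+(u_j-u_{j'})^2}\ge\frac{c_0^2}{1+u_j^2}.
\]
Summing over the poles in a unit subinterval of $[1-\lambda,0]$ shows that there are at most $2/c_0$ of them. So along a subsequence the poles that remain finite converge to a set $\Sigma\ni0$ with $O(R)$ points in $[-R,0]$, and $F\to f$ locally uniformly off $\Sigma$. The limit obeys \rep{eq:normal} and has a simple pole of positive residue at each point of $\Sigma$.

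The function $H_f=\sum\alpha_lf(\cdot+i\omega_l)$ therefore has simple poles on the sets $\Sigma-i\omega_l$, and by Hurwitz's theorem it has no zeros. Let $\Pi$ be the canonical product over these poles. Each annulus $R<|s|<2R$ contains a concentric circle whose distance from the poles is bounded below independently of $R\ge1$. Using \rep{eq:normal} on such circles, we see that $\Pi H_f$ is a zero-free entire function of finite order, hence the exponential of a polynomial. Thus $1/H_f$ is entire of finite order.

For $\Im s\ge\omega_n+1$ all terms of $H_f$ have negative imaginary part, and the pole of $f$ at $0$ alone gives $|\Im H_f|\ge\alpha_1c_0/|s+i\omega_1|^2$. So $1/H_f=O(|s|^2)$ there, and in the conjugate half-plane. The Phragm\'en--Lindel\"of principle extends this bound to the strip in between. Hence $1/H_f$ is a nonzero polynomial of degree at most two. Yet it vanishes at the $n\ge3$ points $-i\omega_l$. This contradiction proves that
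\[
\boxed{\text{for $n\ge3$, the rates of all interlacing tuners are bounded by a constant $C(\Omega,x_0)$.}}
\]

\section{Concluding Remarks}

Replacing the integrator of the gradient tuner by a positive-real filter, such as our $b/a$, is classical \cite{landau}, and has been revived as a means of speeding up adaptation \cite{dag}. For high-order tuners \cite{morse,gaudio}, exponential convergence under persistent excitation is known, with lower bounds on the rate \cite{cui}. For the gradient tuner, rate estimates go back to \cite{sondhi}, and the worst case over exciting regressors is studied in \cite{chitour}. The time-invariant description of adaptation with sinusoidal regressors is also well known \cite{glover,bayard}. We know of no earlier determination of the best rate over all gains for a tuner of order greater than one, or of its dependence on the order.

Several of our tools come from the theory of spin chains. For the critically damped tuner, \rep{eq:shift} shows that the numbers $t_j=u_j+\lambda_N$ satisfy
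\[
\Bigl(\frac{t_j+i}{t_j-i}\Bigr)^{2N}=-\prod_{l\ne j}\frac{t_j-t_l+2i}{t_j-t_l-2i}.
\]
These are the Bethe equations of a Heisenberg chain with $2N$ sites and twist $\pi$. Real ground-state solutions of such equations were constructed by Yang and Yang \cite{yang}, and the strip $|\Im z|\le1$ appears in the reality theorem for discrete Wronskians of Mukhin, Tarasov and Varchenko \cite{mtv}. Identity \rep{eq:phase} is a form of the nonlinear integral equation of Destri and de~Vega \cite{ddv}. The logarithmic growth of the extreme Bethe roots, and their description by a Schr\"odinger operator, are familiar in physics from the ODE/IM correspondence \cite{ddt}. The rotation argument applied to \rep{eq:ode} is borrowed from there, and \rep{eq:ode} itself is, after a change of variables, a twisted version of the equation in \cite[\S1.1]{glw}. The tuning problem calls in addition for estimates valid for every possible $\chi$; here they come from the constraint $0\le\eta\le1$.

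Interlacing is essential to the logarithmic law. Let $n=2$, $\omega=1$, and $\ell=\cot\frac\pi{2N+2}$. Since $(\ell+i)^{N+1}$ is imaginary, there are a constant $k>0$ and a monic polynomial $S$ of degree $N-1$ with
\[
(s+\ell)^{N+1}=ks+\tfrac12(s^2+1)\bigl(S(s+i)+S(s-i)\bigr).
\]
Use \rep{eq:tuner} with $a=s(s+K)^{N-1}$ and $a+b=k+sS$. As $K\to\infty$ we find $K^{1-N}\chi(s)\to(s+\ell)^{N+1}$ and $K^{-2N}\chi(Ks)\to s^{N+1}(s+1)^{N-1}$. So the rate tends to $\ell\sim2N/\pi$, but the stability proof of \S\ref{sec:order} no longer applies.

We have not treated positive-real filters with complex poles, matrix gains, or measurement noise, and the constant in \S\ref{sec:three} is not explicit. The critically damped tuner is optimal for $N\le2$, and within $o(1)$ of optimal for large $N$. Whether it is exactly optimal for every $N$ remains open.

\end{document}
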